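# What Minimax-Regret Equilibria Can Implement under Full and Partial Type Revelation

Claude

*Autonomous unpublished manuscript*

## Abstract

When all that is known about agents' types is that they lie in given sets, both the agents and the designer of a mechanism can act to minimize max regret. We determine what a designer can achieve in this model. For three or more agents, we give a necessary and sufficient condition for a continuous outcome rule to be implementable, to any accuracy, in a minimax-regret equilibrium of a finite mechanism. The condition replaces the revelation principle, which fails here. It implies that welfare can be nearly maximized without payments, and that an auctioneer can collect nearly the whole surplus at every type profile. We then study mechanisms with payments in which each agent names one of finitely many partial types. In minimax-regret equilibrium, exactly truthful mechanisms of this kind can have arbitrarily small welfare regret. In dominant strategies, when there are many outcomes, they do essentially no better than dictatorship, however many partial types are allowed.

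## 1 Introduction

A protocol for self-interested agents must often be designed without a probability distribution over their utilities. The usual response is to require dominant strategies, which need no distribution but exclude many desirable objectives. Hyafil and Boutilier [15] proposed an alternative. Each agent minimizes its max regret over the possible types of the others, which leads to *minimax-regret equilibrium*, and the designer minimizes its own max regret. They formulated the design problem for truthful direct mechanisms and solved small instances numerically. They expected the framework to matter most when agents reveal only part of their types, and asked for general mechanisms of that kind and for the tradeoff between communication and mechanism value.

This leaves two basic questions. Which outcome rules can be implemented in minimax-regret equilibrium at all? And does this solution concept make partial revelation useful where dominant strategies do not?

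We answer the first question for continuous rules and three or more agents (Theorem 1). Regret is measured against what an agent could have obtained, so actions that are hardly ever played can change behavior. We show that the designer can choose this benchmark freely, provided it includes what the agent could get by misreporting, and that the designer has no other power. Thus every continuous voting rule without veto power is implementable, without payments. Likewise, the revenue regret of an auction can be made arbitrarily small, which no truthful direct mechanism achieves.

For the second question we prove a gap that is as large as possible. With $n$ agents, $m$ outcomes and values in $[0,1]$, a mechanism that is exactly truthful in minimax-regret equilibrium attains welfare regret $\varepsilon$ using $O(m\log(n/\varepsilon))$ bits per agent (Theorem 2). For large $m$, every dominant-strategy mechanism with finitely many reports has regret at least $n-1-\varepsilon$, even with randomization and payments (Theorem 3). A dictatorship has regret $n-1$.

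Section 2 gives definitions and discusses earlier work. Section 3 proves the characterization and applies it. Section 4 treats partial revelation, and Section 5 lists what remains open.

## 2 Background

### 2.1 Mechanisms under Strict Type Uncertainty

There are $n\ge2$ agents and a set $O$ of $m$ outcomes. A type $v\in\Theta_i\subseteq[0,1]^O$ is a utility vector, so a lottery $y\in\Delta(O)$ is worth $\langle v,y\rangle$. Every profile in $\Theta=\times_i\Theta_i$ is considered possible. We call a profile $\omega\in\Theta_{-i}$ of the other agents a *state* for agent $i$.

A *finite mechanism* has finite action sets $A_i$ and an outcome function $g:A\to\Delta(O)$, extended multilinearly to mixed actions. A strategy is a map $\sigma_i:\Theta_i\to\Delta(A_i)$. The *max regret* of a mixed action $a$ for type $v$ is

$$MR_i(a\mid v,\sigma_{-i})=\sup_{\omega}\ \max_{a'\in A_i}\ \big\langle v,\ g(a',\sigma_{-i}(\omega))-g(a,\sigma_{-i}(\omega))\big\rangle .$$

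A profile $\sigma$ is a *minimax-regret equilibrium* if each $\sigma_i(v)$ minimizes this over all mixed actions [15]. It induces the *outcome rule* $x(\theta)=g(\sigma(\theta))$. For an objective $f(o,\theta)$, the designer's *regret* is

$$\sup_\theta\Big[\max_o f(o,\theta)-\sum_o x_o(\theta)f(o,\theta)\Big].$$

This is regret against the omniscient adversary of [15]. As in the optimization problem studied there, the designer chooses the equilibrium. A mechanism is *ex post rational* if expected equilibrium utility is nonnegative at every type profile.

That minimax regret depends on unchosen options goes back to Chernoff [7], and Saran [20] showed that the revelation principle can fail for this reason. Renou and Schlag [18] study implementation for a different regret-based equilibrium, in which preferences are known and strategies are uncertain. Permissive results are known for maxmin agents [6, 8], whose preferences do not depend on the menu. We know of no earlier characterization for the equilibria of [15]. We borrow from virtual implementation [1] the device of rewarding accurate reports through a low-probability lottery.

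### 2.2 Partial Revelation

In Section 4, $\Theta_i=[0,1]^m$, payments are allowed, and utility is quasi-linear. A *direct partial revelation (DPR) mechanism* partitions each $\Theta_i$ into finitely many nonempty *partial types*. It maps each profile of reported partial types to a lottery and payments. It is *minimax-regret incentive compatible* if truthful reporting is a minimax-regret equilibrium; this is constraint (8) of [15]. *Welfare regret* is regret for $f(o,\theta)=\sum_i\theta_{io}$.

For one-dimensional types, dominant strategies are compatible with coarse reports at little cost [4, 5]. For multi-dimensional types, Hyafil and Boutilier [16] used a classical characterization of deterministic mechanisms [19] to obtain a negative result, and turned to approximate incentives. Without payments, Gibbard [13] showed that finite game forms with dominant strategies are mixtures of unilateral and two-outcome forms. Other lower bounds on the communication cost of incentives concern the payments for a given rule [9, 12], or deterministic and universally truthful combinatorial auctions [2, 10, 17]. Theorem 3 bounds the welfare of all mechanisms that are truthful in expectation, exactly or approximately.

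## 3 Implementation in Minimax-regret Equilibrium

In this section each $\Theta_i$ is compact and has no isolated points. No type is constant, and no two types of an agent represent the same preference over lotteries. Bounded payments can be encoded in $O$.

### 3.1 Definition

**Definition 1** A rule $x:\Theta\to\Delta(O)$ is *virtually implementable* if for every $\varepsilon>0$ some finite mechanism has a minimax-regret equilibrium $\sigma$ with $\|g(\sigma(\theta))-x(\theta)\|_1\le\varepsilon$ for all $\theta$.

Given a function $R$ on $\Theta_i$, call a pair $(\omega,y)\in\Theta_{-i}\times\Delta(O)$ *admissible* if

$$\langle v,\ y-x(v,\omega)\rangle\le R(v)\quad\text{for all }v\in\Theta_i .$$

**Definition 2** A continuous rule $x$ is *regret-supported* if each agent $i$ has a continuous function $R$ on $\Theta_i$ such that:

- **(S1)** $(\omega,x(v',\omega))$ is admissible for all $\omega$ and $v'$;
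- **(S2)** for each $v$ there is a probability measure $\mu_v$ on admissible pairs with $\mathbf E_{\mu_v}\langle v,\ y-x(v',\omega)\rangle\ge R(v)$ for all $v'\in\Theta_i$.

Intuitively, $R(v)$ is the regret that type $v$ suffers in equilibrium. An admissible pair says that lottery $y$ can be put on offer in state $\omega$ without raising any type's regret above this level. By (S1), misreports do not raise it either. By (S2), no report or mixture of reports lowers it. The definition imposes no incentive constraint on the actions that deliver the lotteries $y$.

### 3.2 Characterization

**Theorem 1** *Let $n\ge3$. A continuous rule is virtually implementable if and only if it is regret-supported. The condition is also necessary when $n=2$.*

*Proof of necessity:* Take an equilibrium whose outcome rule is within $\varepsilon$ of $x$, and fix $i$. Let $R_\varepsilon(v)\in[0,1]$ be the minimax regret of type $v$. This function is 2-Lipschitz in the sup norm.

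Consider the pairs $(\omega,g(a,\sigma_{-i}(\omega)))$ for mixed actions $a$. By the definition of max regret, they satisfy the admissibility inequalities for $R_\varepsilon$ up to an error $\varepsilon$. Taking $a=\sigma_i(v')$ gives (S1) up to $2\varepsilon$.

Since $A_i$ is finite, the minimax theorem applies. It gives each $v$ a finitely supported distribution on these pairs under which

$$\mathbf E\langle v,\ y-g(a,\sigma_{-i}(\omega))\rangle\ge R_\varepsilon(v)-\varepsilon\quad\text{for every }a .$$

Taking $a=\sigma_i(v')$ gives (S2) up to $2\varepsilon$.

Let $\varepsilon\to0$ along a sequence for which $R_\varepsilon$ converges uniformly to some $R$. For each $v$, pass to a further subsequence on which the distributions converge weakly. Because $x$ is continuous, the limit is supported on admissible pairs, and (S1) and (S2) hold exactly. ∎

*Proof of sufficiency:* The idea is to offer each lottery $y$ through a separate action that pays off in a single state. By making many near-copies of that state, we ensure that such actions set the benchmark but are not worth playing.

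**Rewarding accuracy.** Let $\nu(v)$ be $v$ minus its mean, scaled to Euclidean length one. Define the lottery $q(v)=(\mathbf 1+\nu(v)/2)/m$. The loss $\ell(v,v')=\langle v,q(v)-q(v')\rangle$ is continuous, and positive unless $v'=v$. By compactness there is $\kappa>0$ such that, for all types,

$$\langle v,\ q(v)-\mathbf 1/m\rangle\ge\kappa,\qquad \max_o v_o-\langle v,q(v)\rangle\ge\kappa .$$

**Scenarios.** Fix $\beta\in(0,1)$ and $\eta>0$, and let $k=\lceil1/\eta\rceil$. Choose finite sets $F_i\subseteq\Theta_i$ such that every $v$ has a neighbor $\bar v\in F_i$ for which

$$\|v-\bar v\|_\infty,\quad |R(v)-R(\bar v)|,\quad \|q(v)-q(\bar v)\|_1,\quad \sup_\omega\|x(v,\omega)-x(\bar v,\omega)\|_1$$

are all at most $\eta$. By Carathéodory's theorem we may take $\mu_v$ to have finite support for each $v\in F_i$, while keeping (S2) for all $v'\in F_i$.

A *scenario* of agent $i$ is a tuple $z=(i,\omega,y,r)$, where $(\omega,y)$ lies in one of these supports and $r\in\{1,\dots,k\}$. For each such $z$ and each $l\ne i$, choose a type $\theta_l^z$ within $\eta$ of $\omega_l$. Since there are no isolated points, we can choose all of agent $l$'s types $\theta^z_l$ to be distinct.

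**The mechanism.** An action of agent $i$ consists of a *label* and a *move*. The label is blank or is a scenario of another agent. The move is either a *report* $v'\in F_i$ or a *decoy* $(z,o)$, where $z$ is a scenario of $i$ and $o\in O$. A report sets $\hat v_i=v'$ and $\hat q_i=q(v')$. A decoy sets $\hat v_i$ to a fixed element of $F_i$ and $\hat q_i=\mathbf 1/m$.

A scenario of $i$ is *active* if all other agents use it as their label. Since $n\ge3$, at most one scenario is active. The outcome is

$$(1-\beta)X+\frac\beta n\sum_l\hat q_l ,$$

where $X$ is determined as follows:

- If no scenario is active, $X=x(\hat v)$.
- If $z=(i,\omega,y,r)$ is active and $i$ does not play a decoy for $z$, then $X=x(\hat v_i,\omega)$.
- If $z$ is active and $i$ plays $(z,o)$, then $X=y$, and $\hat q_i$ is replaced by the sure outcome $o$.

**Strategies.** Type $\theta_l^z$ uses label $z$, and all other types use the blank label. In the state $\theta^z_{-i}$, agent $i$'s regret depends neither on its own label nor on the others' moves. These states therefore define a finite zero-sum game $\Gamma(v)$, in which type $v$ chooses a move and an adversary chooses a scenario of $i$. Let type $v$ play an optimal mixed move of $\Gamma(v)$.

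Put

$$\tilde R(v)=(1-\beta)R(v)+\tfrac\beta n\big(\max_o v_o-\langle v,q(v)\rangle\big).$$

We omit the terms $\hat q_l$ with $l\neq i$, which cancel in $\Gamma(v)$. By admissibility and (S1), no move in scenario $z$ earns more than

$$(1-\beta)\big(\langle v,x(v,\omega)\rangle+R(v)\big)+\tfrac\beta n\max_o v_o .$$

Hence reporting $\bar v$ has regret at most $\tilde R(v)+\eta$ in every scenario.

Now let the adversary draw $(\omega,y)$ from $\mu_{\bar v}$ and draw $r$ uniformly. In each scenario some decoy earns $(1-\beta)\langle v,y\rangle+\frac\beta n\max_o v_o$. By (S2), a report $v'$ has expected regret at least $\tilde R(v)-3\eta+\frac\beta n\ell(v,v')$. A given decoy meets its scenario with probability at most $1/k$, and then gains at most 1. Its expected regret is thus at least $\tilde R(v)-4\eta+\frac\beta n\kappa$.

Two facts follow. First, the value of $\Gamma(v)$ is at least $\tilde R(v)-4\eta$. Second, an optimal mixed move has expected loss at most $5n\eta/\beta$, where a decoy counts as a loss of $\kappa$. Write $o(1)$ for quantities that vanish as $\eta\to0$ with $\beta$ fixed, uniformly over types and states. By compactness, each type reports a point within $o(1)$ of itself with probability $1-o(1)$. The resulting outcome rule is therefore within $2\beta+o(1)$ of $x$.

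**The remaining states.** Consider a state $\omega$ in which no scenario of $i$ is active, and any action of $i$. There are two cases.

- If the action activates no scenario, the expected value of $X$ is within $o(1)$ of $x(\hat v_i,\omega)$.
- Otherwise it activates a scenario $(l,\omega',y,r)$ of another agent. All agents other than $i$ and $l$ then have types within $\eta$ of $\omega'$, and $l$ almost always reports near its own type. So the expected value of $X$ is within $o(1)$ of $x(\omega_i',\omega)$.

In both cases, the prescribed action of type $v$ gives a lottery within $o(1)$ of $x(v,\omega)$. No action improves on the prescribed one by more than $o(1)$ through the terms $\hat q_l$. By (S1), the prescribed action therefore has regret at most $(1-\beta)R(v)+o(1)$ in this state. For small $\eta$ this is below the value of $\Gamma(v)$, because $\tilde R(v)\ge(1-\beta)R(v)+\beta\kappa/n$.

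So the max regret of the prescribed action equals the value of $\Gamma(v)$, and no mixed action can have a smaller one. The strategies form an equilibrium. Choosing $\beta$ and then $\eta$ small completes the proof. ∎

The proof also shows that *every* minimax best response to this equilibrium reports nearly truthfully, since it must be optimal in $\Gamma(v)$.

### 3.3 Voting and Auctions

The condition does exclude rules. Combining (S2) with admissibility shows that truthful reporting must be a best response to some belief about the state. In standard problems, however, the condition is easy to meet.

Consider voting without payments, with $m\ge3$. Let $\Theta_i$ consist of all vectors with minimum 0 and maximum 1. A rule has *no veto power* if, for each agent and each outcome, there is a state in which that outcome is chosen whatever the agent's type.

**Corollary 1** *Let $n\ge3$. Every continuous rule with no veto power is virtually implementable. If $f(o,\theta)=W(\theta_{1o},\dots,\theta_{no})$ with $W$ continuous, symmetric and strictly increasing, then the designer's regret can be made arbitrarily small without payments.*

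*Proof:* Take $R\equiv1$, so that every pair is admissible. Let $\mu_v$ be the point mass at $(\omega,y)$, where $\omega$ forces a worst outcome of $v$ and $y$ is a best outcome of $v$. This gives (S2).

For the second claim, choose $o$ with probability proportional to $(f(o,\theta)-\max_{o'}f(o',\theta)+\varepsilon)_+$. This rule is continuous and has regret at most $\varepsilon$. If $\varepsilon<W(0,1,\dots,1)-W(1,0,\dots,0)$, then $n-1$ agents of type $e_o$ force $o$. ∎

In dominant strategies, by contrast, the only rules that respect unanimity are random dictatorships [11, 14].

Next consider the sale of one item to bidders with values in $[0,1]$. *Revenue regret* is the worst-case gap between the highest value and the expected revenue. An ex post rational dominant-strategy auction has revenue regret at least $1/e$, as one sees by giving all but one bidder value zero [3].

**Corollary 2** *For $n\ge3$, there are ex post rational auctions with arbitrarily small revenue regret in minimax-regret equilibrium. No ex post rational direct mechanism in which truthful reporting is such an equilibrium has revenue regret $1/100$ or less.*

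*Proof:* Let an outcome specify the winner, if any, and a transfer of $\pm1$ for each bidder. Lotteries then give all expected transfers in $[-1,1]$. Utilities can be rescaled into $[0,1]$; we keep monetary units.

Let $\omega^i$ be the state in which bidder $i+1$ (mod $n$) has value 1 and the rest have value 0. Allocate to $i$ with probability $x_i$ proportional to

$$(\theta_i-\max_l\theta_l+\varepsilon)_+\,\|\theta_{-i}-\omega^i\|_\infty ,$$

and charge $x_i\theta_i$. These weights never all vanish: if a highest bidder $i$ faces $\omega^i$, then bidder $i+1$ has positive weight. So the rule is continuous. Its revenue regret is at most $\varepsilon$, and truthful utility is always zero.

Take $R\equiv1$. Then (S1) holds, since no misreport earns more than 1. Let $y$ pay bidder $i$ one unit and not give it the item. The pair $(\omega^i,y)$ is admissible, and it satisfies (S2) because every report earns zero in state $\omega^i$. Apply Theorem 1, and add a small constant subsidy to restore ex post rationality.

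For the second claim, suppose such a mechanism has regret at most $0.01$. Then truthful utilities lie in $[0,0.01]$, and the welfare loss is at most $0.01$. Let a bidder report $d$, let $M$ be the highest other value, and let $p$ be the bidder's probability of winning. Then $(1-p)(d-M)\le0.01$ and $p(M-d)\le0.01$. A bidder of value 1 who reports $d$ earns between $(1-d)p$ and $(1-d)p+0.01$.

When $M=0$, reporting $0.1$ earns at least $0.81$, so truth has max regret at least $0.8$. Now consider reporting $1/2$. If $M\le0.4$, it earns at least $0.45$ out of at most $1.01$. If $M>0.4$, it earns at least 0 out of at most $0.62$. Its max regret is thus at most $0.62$, a contradiction. ∎

## 4 Partial Revelation Mechanisms

The mechanisms of Theorem 1 use mixed strategies and extra actions. We now turn to the DPR mechanisms of Section 2.2, in which every action is the truthful report of some type.

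### 4.1 Minimax-regret Incentive Compatibility

Call $\theta^*$ a *stable profile* of $f$ if a single outcome $o^*$ maximizes $f(\cdot,(v,\theta^*_{-i}))$ for every agent $i$ and every $v$. Every objective $W(\theta_{1o},\dots,\theta_{no})$ with $W$ symmetric and nondecreasing has one: give all agents the type $e_{o^*}$. This covers utilitarian, egalitarian and Nash welfare.

**Theorem 2** *Let $n\ge2$, and let $f$ be continuous with a stable profile. For every $\varepsilon\in(0,1)$ there is an ex post rational, minimax-regret incentive compatible DPR mechanism with regret at most $\varepsilon$. For utilitarian welfare, $O(m\log(n/\varepsilon))$ bits per agent suffice.*

*Proof:* Let $o^*=1$. For a type $v$, put $\tau(v)=(v_a-v_1)_{a=2}^m$, with the norm $\|\tau\|^2=\frac1{m-1}\sum_a\tau_a^2$. These vectors form a convex subset of $[-1,1]^{m-1}$ that contains $\pm\mathbf 1$. Fix $\beta\in(0,1)$, $b=\beta/(4n)$, $k=\lceil16/b\rceil$ and an integer $N\ge8(k+1)$.

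**Cells and tickets.** Divide the types into cells by rounding $v_1$ and each coordinate of $\tau(v)$ to the nearest multiple of $1/N$. Let $\tau_s$ be the rounded vector of cell $s$. The *ticket* of $s$ costs $\|\tau_s\|^2/4$. It selects each outcome $a\ge2$ with probability $(1+\tau_{s,a})/(2(m-1))$, and outcome 1 otherwise. Type $v$ values this ticket at a constant minus $\|\tau(v)-\tau_s\|^2/4$, so its own ticket is a best one.

**Decoys.** Give agent $i$ a *home* cell, an infinite cell whose closure contains $\theta_i^*$. For each cell $s$, choose $k$ distinct non-home cells $d_1(s),\dots,d_k(s)$ such that

$$\|\tau(v)-\tau_{d_r(s)}\|\ge1/2\quad\text{for all }v\in s .$$

To find them, take $v\in s$. One of $\pm\mathbf 1$ is at distance at least 1 from $\tau(v)$. On the segment toward it, take points spaced $2/N$ apart at distances between $3/4$ and 1. There are at least $k+1$ of them, and they round to distinct vectors.

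Split each home cell into nonempty parts labeled by the pairs $(s,r)$. An agent's partial types are these parts and its other cells.

**The mechanism.** With probability $\beta/n$ for each $i$, the ticket of $i$'s reported cell is played and $i$ pays for it. With probability $1-\beta$, the mechanism chooses $o^*$ if at least $n-1$ agents report home, and otherwise maximizes $f$ at fixed representatives of the reported cells.

There is one exception. Suppose all agents other than $i$ report home, agent $i+1$ (mod $n$) reports the part $(s,r)$, and $i$ reports $d_r(s)$. Then $i$'s ticket is replaced by that of $s$, and $i$ receives a bonus of 2.

**Incentives.** Fix $v\in s$ and let $e=\|\tau(v)-\tau_s\|^2\le1/16$. In a state where some other agent is not at home, no bonus is available, so regret is at most $1+b\le2$.

In a state where all others are at home, only $i$'s ticket and bonus depend on its report. Up to a constant, every report earns at most $2-be$. The truth earns $-be$, or at least $2-4b\ge0$ if it triggers the exception. So truthful reporting has max regret at most 2.

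Now average over $k$ states in which all others are at home and agent $i+1$ reports $(s,1),\dots,(s,k)$. In each of them the best report earns exactly $2-be$. A report that is not among the $d_r(s)$ earns at most $-be$. A report $d_r(s)$ earns on average at most

$$\frac2k-\frac b4\Big(1-\frac1k\Big)\le-\frac b{16}\le-be .$$

Thus every mixed report has max regret at least 2, and the truth is a minimax best response.

**Regret and size.** Types in one cell differ by at most $2/N$ in each coordinate. By uniform continuity of $f$, the designer's regret vanishes as $\beta\to0$ and $N\to\infty$. For utilitarian welfare it is at most $\beta n+4n/N$, so $N=O(n^2/\varepsilon)$ suffices. There are at most $(k+1)(2N+1)^m$ partial types. A constant subsidy of $b$ gives ex post rationality. ∎

### 4.2 Dominant Strategies

Let $(x,p)$ be a Borel direct mechanism, where $x$ gives lotteries and $p$ gives expected payments. Call it *$\alpha$-truthful* if no type can gain more than $\alpha$ by misreporting, at any profile. An agent *has $K$ reports* if the mechanism depends on its type only through a Borel partition into $K$ cells.

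**Theorem 3** *For every $n\ge2$ and $\varepsilon\in(0,1)$ there are $\gamma,\alpha_0>0$ and $m_0$ with the following property. Let $m\ge m_0$, $0<\alpha\le\alpha_0$ and $1\le c\le n-1$. If $c$ agents of an $\alpha$-truthful mechanism have at most $\alpha^{-\gamma m}$ reports each, then its welfare regret is at least $c-\varepsilon$.*

Both quantities are tight. Ignoring the $c$ agents and running VCG on the rest gives regret at most $c$. Running VCG on types rounded to a grid of $\lceil1/\alpha\rceil^m$ points is $\alpha$-truthful and has regret at most $n\alpha$. So an agent must reveal $\Theta(m\log(1/\alpha))$ bits, or it is essentially of no use in the worst case. Letting $\alpha\to0$ gives the counterpart of Theorem 2.

**Corollary 3** *For $m\ge m_0$, every DPR mechanism that is truthful in dominant strategies has welfare regret at least $n-1-\varepsilon$.*

The corollary also covers pure ex post equilibria of sequential protocols with a finite game tree, since an agent's strategy can serve as its report.

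The proof of Theorem 3 hides one outcome that everyone likes among many that only some like. When an agent with few reports crosses between two cells, the lottery can change in only a few directions. The other agents' incentives then force this change to depend on only a few linear measurements of their types. Such measurements cannot tell whether the others share one favored outcome with the agent or many.

#### 4.2.1 Three Lemmas

Norms in this subsection and the next are Euclidean.

**Lemma 1** *In an $\alpha$-truthful mechanism with $\alpha\le1$, fix all types but one. The line integral of $x$ along any segment in the remaining type space is within $5\sqrt\alpha$ of the change in that agent's truthful utility.*

*Proof:* Parametrize the segment by $t\in[0,1]$. Let $U(t)$ be the utility and $\psi(t)$ the integrand, so $|\psi|\le1$. Truthfulness gives $U(t')-U(t)\ge(t'-t)\psi(t)-\alpha$. Put $J=\lceil\alpha^{-1/2}\rceil$, and sum this over the points $0,\ t_0,\ t_0+1/J,\dots,t_0+(J-1)/J,\ 1$. Averaging over $t_0\in[0,1/J]$ gives

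$$U(1)-U(0)\ge\int_0^1\psi-2/J-(J+1)\alpha\ge\int_0^1\psi-5\sqrt\alpha .$$

Reversing the segment gives the other bound. ∎

**Lemma 2** *Let $\zeta\in[-2,2]^m$ have density at most $2^{-m}$. Let $E$ be an event of probability $\pi>0$, and let $\rho\in(0,1)$. There is an orthogonal projection $P$ of rank at most $(\ln(1/\pi)+2m)/\ln(1/\rho)$ such that, whenever $\langle\zeta,G\rangle$ stays in an interval of length $w$ on $E$, we have $\|(I-P)G\|\le w/(2\rho)$.*

*Proof:* Let $\Sigma$ be the covariance of $\zeta$ given $E$. Let $P$ project onto the eigenvectors with eigenvalue below $\rho^2$, and let $k$ be its rank. The last claim follows from $\rho^2\|(I-P)G\|^2\le G^\top\Sigma G\le w^2/4$.

The conditional differential entropy is at least $\ln(2^m\pi)$. Gaussians maximize entropy for a given covariance, so $\det\Sigma\ge\pi^2(4/17.1)^m$; here $17.1$ bounds the Gaussian constant. Since $\operatorname{tr}\Sigma\le4m$, the AM–GM inequality gives $\det\Sigma\le\rho^{2k}(4e)^m$. Hence $\rho^{2k}\ge\pi^2e^{-4m}$. ∎

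Let $A$ be a set of agents. Let $z=(z_{la})_{l\in A,\,a\le m}$ have independent entries with density proportional to $(1-t^2)_+^4$, and let $\varphi$ be its joint density. Put $d_{la}=1/(1-z_{la}^2)$, and call $z$ *regular* if $\sum d_{la}^4\le Mm$. Since $\mathbf E\,d_{la}^4=315/128<3$, this fails with probability at most $3n/M$. For $\xi\in\mathbf R^m$, the array $z-\xi$ has $\xi$ subtracted from every row.

**Lemma 3** *For all $n,M,\lambda$ there is $\kappa>0$ with the following property. Suppose $\xi$ has mean zero and covariance $\preceq(\lambda/m)P$, where $P$ is an orthogonal projection of rank at most $\kappa m$. Then $\mathbf E\,\varphi(z-\xi)\ge\varphi(z)/2$ for every regular $z$.*

*Proof:* The ratio $\varphi(z-\xi)/\varphi(z)$ is a product of factors $(1+u)_+$, where $u$ takes each of the values $\xi_a/(1-z_{la})$ and $-\xi_a/(1+z_{la})$ four times. Let $S=\sum u$ and $Q=\sum u^2$. For $|u|<1$ we have $1+u\ge(1-u^2)e^u$. So the ratio is at least

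$$(1-Q)_+e^S\ge(1-\min(Q,1))(1+S).$$

Since $\mathbf ES=0$, its expectation is at least $1-\mathbf EQ-(\mathbf EQ\cdot\mathbf ES^2)^{1/2}$.

Now $Q\le16\sum\xi_a^2d_{la}^2$ and $S=8\sum\xi_az_{la}d_{la}$. Using $\sum_aP_{aa}^2\le\kappa m$, regularity and Cauchy–Schwarz,

$$\mathbf EQ\le16\lambda\sqrt{n\kappa M},\qquad \mathbf ES^2\le64\lambda nM .$$

The claim follows for small $\kappa$. ∎

#### 4.2.2 Proof of Theorem 3

Let agents $1,\dots,c$ have at most $K=\alpha^{-\gamma m}$ reports. Put

$$\delta=\frac{\varepsilon}{20n},\quad H=1-5\delta,\quad \Lambda=\Big\lceil\frac{16n^2}\varepsilon\Big\rceil,\quad M=\frac{24n^3}\varepsilon,\quad \lambda=\frac{8n\Lambda}{\delta^2}.$$

Take $\kappa$ from Lemma 3, and set $\gamma=\kappa/32$. Throughout, $m$ is large and $\alpha$ is small in terms of $n$ and $\varepsilon$. Here $o(1)$ vanishes as $\alpha\to0$, uniformly in $m$.

**Hard profiles.** Give each agent $l$ independent noise $\zeta_l=z_l+t_l$, where $z_l$ is as above and $t_l$ is uniform on $[-1,1]^m$. Its type with *pattern* $w\in[-\delta,1]^m$ is $3\delta\mathbf 1+\delta\zeta_l+Hw$, which lies in $[0,1]^m$.

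Let $L=\lfloor m/n\rfloor$. Choose uniformly at random disjoint sets $B_0,\dots,B_c$ of $L-1$ outcomes each, and one further outcome $j$. The base pattern of agent $l$ is $\mathbf 1_{B_l}$ if $l\le c$, and $\mathbf 1_{B_0}$ otherwise. In the profile $\theta^{(i)}$, the agents $l\le i$ and $l>c$ add $e_j$ to their base patterns.

Given $B_0\cup\{j\}$, the profile $\theta^{(0)}$ is independent of $j$. Hence $\mathbf E\,x_j(\theta^{(0)})\le1/L$. We will show that, for $1\le i\le c$,

$$\mathbf E\,x_j(\theta^{(i)})-\mathbf E\,x_j(\theta^{(i-1)})\le2/\Lambda+3n/M+o(1).\tag{1}$$

Summing (1) shows that some realization has $x_j(\theta^{(c)})\le\varepsilon/(2n)$. At that profile, the welfare of $j$ exceeds that of every other outcome by at least $cH-4n\delta\ge c-\varepsilon/2$. The regret is therefore at least $c-\varepsilon$.

**A comparison profile.** To prove (1), condition on $B=B_i\cup\{j\}$ and on the other sets $B_l$, so that $j$ is uniform on $B$. Let $A=\{l<i\}\cup\{l>c\}$. Write $y(w)$ for the types of the agents other than $i$ when those in $A$ add $w$ to their base patterns. The actual profile is $y(e_j)$.

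Let $T$ be a uniform $\Lambda$-subset of $B$, and put $\chi=(\Lambda-1)/(L-\Lambda)\le\min(\delta,4n\Lambda/m)$. Let $w_T$ equal 1 on $T$, $-\chi$ on $B\setminus T$, and 0 elsewhere. Fix $j$ and condition on $j\in T$. Then $\bar w=H(w_T-e_j)$ is $H(1+\chi)$ times the centered indicator of a uniform $(\Lambda-1)$-subset of $B\setminus\{j\}$. Consequently,

$$\mathbf E\bar w=0,\qquad \|\bar w\|^2\le2\Lambda,\qquad \operatorname{Cov}(\bar w/\delta)\preceq(2\chi/\delta^2)I\preceq(\lambda/m)I .$$

**One step changes few directions.** Put $J=\lceil\alpha^{-1/4}\rceil$ and $h=H/J$. Let $v_r$ be agent $i$'s type with pattern $\mathbf 1_{B_i}+(r/J)e_j$. Fix $r<J$ and a pair of cells $(s,s')$ that $(v_r,v_{r+1})$ can occupy. Define

$$G(y)=x(s',y)-x(s,y),\qquad F(y)=G_j(y)+2\alpha/h .$$

Apply truthfulness at $v_r$ and at $v_{r+1}=v_r+he_j$. It shows that $\langle v_r,G(y)\rangle$, minus the difference in payments, lies in $[-\alpha-hG_j(y),\ \alpha]$. This interval has length $hF(y)$. In particular $0\le F\le2$.

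Call the pair *rare* if its probability over $\zeta_i$ is below $(KJ)^{-2}$. Rare pairs have total probability at most $J^{-2}$. For any other pair, apply Lemma 2 with $\rho=\alpha^{1/8}$. It gives a projection $P$, independent of $y$, of rank at most

$$16\gamma m+8+16m/\ln(1/\alpha)\le\kappa m .$$

Put $u=(I-P)\bar w$ and $\eta=\sqrt\Lambda\,\alpha^{1/8}/\delta$. The lemma also gives

$$|\langle u,G(y)\rangle|\le\eta F(y)\quad\text{for all }y.\tag{2}$$

**The other directions are invisible.** View $G$ and $F$ as functions of the type $y_l$ of one agent $l\in A$. Consider the trapezoid with vertices $y_l\pm(\delta-\eta)e_j$ and $y_l+u\pm\delta e_j$, and suppose it lies in the cube. By Lemma 1, the integral of $G$ around it is at most $40\sqrt\alpha$ in absolute value. Its slanted sides have directions $\pm u+\eta e_j$. By (2), the integral along each of them is at least $-2\alpha\eta/h\ge-2\sqrt\alpha$. Hence

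$$\int_{-\delta+\eta}^{\delta-\eta}F(y_l+te_j)\,dt\le\int_{-\delta}^{\delta}F(y_l+u+te_j)\,dt+44\sqrt\alpha.\tag{3}$$

Put $\xi=P\bar w/\delta$. Replacing $(z,e_j)$ by $(z-\xi,w_T)$ shifts the type of every agent in $A$ by exactly $u$.

Let $\mathcal I$ be the event that $|t_{lj}|\le1-\eta/\delta$ for all $l\in A$. Define

$$\Phi(z)=\mathbf E[\mathbf 1_{\mathcal I}F(y(e_j))\mid z],\qquad \Psi(z,T)=\mathbf E[F(y(w_T))\mid z,T].$$

Both are nonnegative. Apply (3) to the agents of $A$ one at a time. With $E_0=22n\sqrt\alpha/\delta$, this gives

$$\Phi(z)\le\Psi(z-\xi,T)+E_0$$

whenever $\varphi(z)$ and $\varphi(z-\xi)$ are both positive. A change of variables and Lemma 3 now yield

$$\mathbf E[\Psi\mid j\in T]\ \ge\ \mathbf E\int_{\text{regular}}\varphi(z-\xi)\,\Psi(z-\xi,T)\,dz\ \ge\ \frac12\int_{\text{regular}}\varphi\,\Phi\,dz-E_0 .$$

Let $\mathcal G$ be the event that $z$ is regular and $\mathcal I$ holds. It does not depend on $r$ or on the pair of cells, and it fails with probability at most $3n/M+o(1)$. We have shown that

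$$\mathbf E[\mathbf 1_{\mathcal G}F(y(e_j))]\le2\,\mathbf E[F(y(w_T))\mid j\in T]+2E_0.\tag{4}$$

**Summing the steps.** Average (4) over the pairs of cells, and sum over $r$. Rare pairs contribute at most $2/J$. The terms $G_j$ telescope to $D(y)=x_j(v_J,y)-x_j(v_0,y)$, which is at most $x_j(v_J,y)\le1$. The remaining errors total $4\alpha J/h+2JE_0=o(1)$. Therefore

$$\mathbf E\,D(y(e_j))\le2\,\mathbf E[x_j(v_J,y(w_T))\mid j\in T]+3n/M+o(1).$$

The type $v_J$ has pattern $\mathbf 1_B$, which does not depend on $j$. Averaging over $j\in B$ turns the expectation on the right into

$$\frac1\Lambda\,\mathbf E\sum_{j\in T}x_j(v_J,y(w_T))\le\frac1\Lambda .$$

The average of the left side is the left side of (1), conditional on the sets fixed above. This proves (1), and the theorem. ∎

## 5 Concluding Remarks

We have characterized the continuous rules that minimax-regret equilibria can virtually implement with three or more agents. The designer's power lies in choosing what each agent could have had, and restricting attention to truthful direct mechanisms gives up much of it. Under partial revelation with payments, minimax-regret equilibrium permits nearly optimal welfare, while dominant strategies with many outcomes permit essentially nothing beyond dictatorship.

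The positive results have limits. They exhibit one good equilibrium and do not exclude others. The labels in Theorem 1, and the choice among parts of a home cell in Theorem 2, rest on weak incentives. The mechanism of Theorem 2 also runs a deficit. More broadly, both constructions take the agents' regret calculations literally, so they can also be read as a caution about minimax regret as a model of behavior.

Several questions remain open. We do not know whether the condition of Theorem 1 is sufficient for two agents, or how it changes when the strict prior is not a product set. It would also be valuable to determine which rules can be implemented in all minimax-regret equilibria, and to find the optimal revenue regret among truthful direct auctions.

## References

[1] D. Abreu and H. Matsushima. Virtual implementation in iteratively undominated strategies: complete information. *Econometrica* 60, 1992.

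[2] S. Assadi, H. Khandeparkar, R. Saxena, and S. M. Weinberg. Separating the communication complexity of truthful and non-truthful combinatorial auctions. *STOC*, 2020.

[3] D. Bergemann and K. Schlag. Pricing without priors. *Journal of the European Economic Association* 6, 2008.

[4] L. Blumrosen and M. Feldman. Mechanism design with a restricted action space. *Games and Economic Behavior* 82, 2013.

[5] L. Blumrosen, N. Nisan, and I. Segal. Auctions with severely bounded communication. *Journal of Artificial Intelligence Research* 28, 2007.

[6] S. Bose and L. Renou. Mechanism design with ambiguous communication devices. *Econometrica* 82, 2014.

[7] H. Chernoff. Rational selection of decision functions. *Econometrica* 22, 1954.

[8] L. de Castro and N. Yannelis. Uncertainty, efficiency and incentive compatibility: ambiguity solves the conflict between efficiency and incentive compatibility. *Journal of Economic Theory* 177, 2018.

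[9] S. Dobzinski and S. Ron. The communication complexity of payment computation. arXiv:2012.14623.

[10] S. Dobzinski, S. Ron, and J. Vondrák. On the hardness of dominant strategy mechanism design. arXiv:2206.00334.

[11] B. Dutta, H. Peters, and A. Sen. Strategy-proof cardinal decision schemes. *Social Choice and Welfare* 28, 2007.

[12] R. Fadel and I. Segal. The communication cost of selfishness. *Journal of Economic Theory* 144, 2009.

[13] A. Gibbard. Straightforwardness of game forms with lotteries as outcomes. *Econometrica* 46, 1978.

[14] A. Hylland. Strategy proofness of voting procedures with lotteries as outcomes and infinite sets of strategies. Manuscript, 1980.

[15] N. Hyafil and C. Boutilier. Regret minimizing equilibria and mechanisms for games with strict type uncertainty. *UAI*, 2004.

[16] N. Hyafil and C. Boutilier. Mechanism design with partial revelation. *IJCAI*, 2007.

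[17] F. V. Qiu. The hardness of dominant strategy mechanism design, revisited. arXiv:2610.06773.

[18] L. Renou and K. Schlag. Implementation in minimax regret equilibrium. *Games and Economic Behavior* 71, 2011.

[19] K. Roberts. The characterization of implementable choice rules. In *Aggregation and Revelation of Preferences*, North-Holland, 1979.

[20] R. Saran. Menu-dependent preferences and revelation principle. *Journal of Economic Theory* 146, 2011.
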